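\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\bfseries Consistency of factorizations based on dual divergence\\ and a characterization of the Gaussian and gamma models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
Dual Kullback-Leibler divergence has been proposed as a criterion for non-negative matrix factorization throughout the exponential family. It is shown here that, in every dimension and at any one fixed noise level, this criterion is consistent only for Gaussian noise. The underlying theorem is that the Gaussian is the only natural exponential family in which the maximum likelihood estimator of the natural parameter is unbiased. This is a fixed-sample counterpart of the J\"orgens-Calabi-Pogorelov theorem, and it is proved by a martingale argument. All families in which the bias can be removed by an affine correction are then classified. They are products of a Gaussian model and of gamma-type models, one for each convex domain without lines and each shape parameter $k>1$. Among divergences that are homogeneous under scaling, only those of the Gaussian model and of the gamma models on cones recover a factorization up to a scalar.

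\section{Dual divergence in a natural exponential family}
Let $\nu$ be a positive measure on $\R^d$ that is not concentrated on an affine hyperplane, and let
\begin{equation}
\kappa(\theta)=\log\int e^{\theta\cdot x}\,\nu(dx),\qquad \phi(x)=\kappa^*(x)=\sup_\theta\{\theta\cdot x-\kappa(\theta)\}.
\end{equation}
We assume that the interior $\Theta$ of $\{\kappa<\infty\}$ is non-empty. The {\it natural exponential family} generated by $\nu$ consists of the distributions $P_\theta(dx)=e^{\theta\cdot x-\kappa(\theta)}\nu(dx)$. Let $M$ be the interior of the convex hull of the support of $\nu$.

The following facts are standard (Barndorff-Nielsen, 1978, Chapter 9). The set $M$ is the interior of $\{\phi<\infty\}$, and $\phi$ is $C^1$ on $M$. An observation $V$ has a maximum likelihood estimate exactly when $V\in M$, and the estimate is $\hat\theta=\nabla\phi(V)$. The mean map $\nabla\kappa$ is an analytic diffeomorphism of $\Theta$ onto an open subset of $M$, with inverse $\nabla\phi$. The family is {\it steep} if this subset is all of $M$, as it is whenever $\{\kappa<\infty\}$ is open. For the member with mean $x$ we write $\Sigma(x)$ for the covariance matrix, and we put
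\[
J(x)=\nabla^2\phi(x)=\Sigma(x)^{-1},\qquad |v|_x^2=v^TJ(x)v .
\]

The Kullback-Leibler divergence between the members with means $x$ and $y$ is
\begin{equation}
D(x\|y)=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y).
\end{equation}
Maximum likelihood fits a mean $x$ to an observation $V$ by minimizing $D(V\|x)$. The {\it dual divergence} is $D(x\|V)$, which is always convex in $x$. When $d=1$ and $\Sigma(x)\propto x^\alpha$, it is the generalized dual divergence of Devarajan (2019). In that case $M$ is a cone and the {\it scale property}
\begin{equation}\label{eq:scale}
D(tx\|ty)=t^\beta D(x\|y),\qquad t>0,\quad x,y\in M,
\end{equation}
holds with $\beta=2-\alpha$.

Apart from a term free of $x$, the dual divergence equals $\phi(x)-x\cdot\nabla\phi(V)$. This has an expectation for every $x\in M$ exactly under the condition
\begin{equation}\tag{A}
V\in M\ \text{almost surely, and}\quad \E_\theta|\nabla\phi(V)|<\infty\quad\text{for all }\theta\in\Theta .
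\end{equation}
The expectation is minimized where $\nabla\phi(x)=\E_\theta\nabla\phi(V)$ (see also Nielsen \& Nock, 2009). Thus dual divergence targets the true mean if and only if $\hat\theta$ is unbiased.

\section{Motivating a characterization using NMF}
In non-negative matrix factorization (NMF), a $p\times n$ matrix $V$ is regarded as a noisy version of a product $WH$ of non-negative matrices (Lee \& Seung, 2001). Devarajan \& Cheung (2014) fitted $WH$ by dual divergence under gamma and inverse Gaussian noise. Devarajan (2019) gave one monotone algorithm for all $\alpha$ and recommended it for signal-dependent noise across the exponential family. That work concerns how the criterion is to be minimized. It leaves open whether the minimizer estimates $WH$. For low-rank estimation by likelihood, guarantees are available for general exponential families (Lafond, 2015). For dual divergence, Section 1 leads to the question of which families satisfy
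\begin{equation}\label{eq:affine}
\E_\theta\{B\nabla\phi(V)+b\}=\theta\qquad\text{for all }\theta\in\Theta ,
\end{equation}
where $B$ is a fixed matrix and $b$ a fixed vector. Exact recovery is the case $B=I$, $b=0$. Under (\ref{eq:scale}), recovery up to a scalar, which is usually enough in NMF, leads to a multiple of $I$.

The closest earlier results concern the limit of small noise. For an average of $N$ replicates, the bias of $\hat\theta$ is $(2N)^{-1}\nabla\log\det J$ to first order (Firth, 1993). If this term vanishes, then $\det\nabla^2\kappa$ is constant. When $\Theta=\R^d$, the theorem of J\"orgens (1954), Calabi (1958) and Pogorelov (1972) then makes $\kappa$ quadratic; see Kokonendji \& Masmoudi (2006) for its use in exponential families. Similarly, Daniels (1980) and Bl{\ae}sild \& Jensen (1985) found the univariate families whose saddlepoint approximation is exact for all $N$, and Kontsevich \& Odesskii (2023) studied multivariate integrals whose asymptotic expansions have a single term. Characterizations of Gauss's type prescribe the form of the estimator rather than its expectation (Duerinckx et al., 2014).

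In NMF each entry is observed once, so there is no expansion and no differential equation. Instead, (\ref{eq:affine}) leads to the integral equation
\begin{equation}\label{eq:integral}
\log\int e^{\theta\cdot x-s\phi(x)-b\cdot x}\,dx=\phi^*(\theta)+\text{constant}
\end{equation}
for a convex function $\phi$ whose domain and growth are unknown. This is a real, non-compact relative of the equation for balanced metrics (Donaldson, 2009). A related rigidity problem for power series in one variable was solved by Miles \& Williamson (1986). To our knowledge, the solutions of (\ref{eq:affine}) have not been determined before.

We determine all of them, assuming only (A). Theorem 1 shows that unbiasedness forces the Gaussian model. Theorem 2 lists the solutions for arbitrary $B$ and $b$, and Theorem 3 gives the consequences for NMF. Allowing $d>1$ covers tensors whose entries are vectors of correlated channels, or covariance matrices.

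\section{A rigidity theorem for dual divergence}
We write $c$ and $C$ for positive constants that may change from line to line, and $\asymp$ for equality up to such constants. The volume of a set $S$ is $|S|$, and $\preceq$ is the usual order on symmetric matrices.

Two known results on log-concave densities will be used. First, let $f=e^{-U}$ be a log-concave probability density with mean $x$ and covariance $\Sigma$, and let $|v|_x^2=v^T\Sigma^{-1}v$. With constants depending only on $d$,
\begin{align}
&f(x)(\det\Sigma)^{1/2}\asymp1, \label{eq:L1}\\
&U(x+v)-U(x)\le C\quad\text{if }|v|_x\le c, \label{eq:L2}\\
&U(x+v)-U(x)\ge c|v|_x-C\quad\text{for all }v \label{eq:L3}
\end{align}
(Lov\'asz \& Vempala, 2007, Theorem 5.14; Kim \& Samworth, 2016, Theorem 2). By (\ref{eq:L3}), the set $\{\kappa<\infty\}$ is open whenever $\nu$ has a log-concave density. Second, suppose that $X$ has density $e^{-U}$ on an open convex set, where $U$ is $C^2$ with positive definite Hessian. Then
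\begin{equation}\label{eq:BL}
\Cov(X)\preceq\E\,[\nabla^2U(X)^{-1}]
\end{equation}
(Brascamp \& Lieb, 1976; Bobkov \& Ledoux, 2000).

\begin{lemma}
Suppose that (A) and (\ref{eq:affine}) hold. After a linear change of coordinates, $\nu$ is a product of measures, one for each distinct eigenvalue $s$ of $B$. Each factor has the form
\begin{equation}\label{eq:form}
\nu(dx)=C_0\,e^{-s\phi(x)-b\cdot x}\,\one_M(x)\,dx,\qquad s>0,
\end{equation}
where $\phi$, $M$ and $b$ now refer to that factor.
\end{lemma}

\begin{proof}
Put $g=B\nabla\phi+b$. The identity $\int g\,e^{\theta\cdot x}d\nu=\theta\int e^{\theta\cdot x}d\nu$ extends analytically to $\Theta+i\R^d$. Fix $\theta_0\in\Theta$. By uniqueness of Fourier transforms, $\nabla P_{\theta_0}=(\theta_0-g)P_{\theta_0}$ in the sense of distributions, so $\nabla\nu=-g\nu$. A measure whose first derivatives are measures has a density $f$. On $M$ we have $\nabla f=-gf$ with $g$ continuous. Repeated Sobolev embedding shows that $f$ is continuous there, and hence $C^1$. Since $f$ solves a homogeneous linear differential equation along each segment, it is positive throughout $M$. Thus $g=-\nabla\log f$.

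Because $g$ is a gradient, $BJ(x)$ is symmetric at every mean $x$. Choose coordinates in which $J=I$ at one point. Then $B$ is symmetric, and after a rotation it is diagonal. It commutes with every $J(x)$, so $\nabla^2\kappa$ is block diagonal on $\Theta$, with one block for each eigenvalue. The moment generating function of $P_{\theta_0}$ therefore factors near the origin. Hence $\nu$ and $M$ are products and $\phi$ is a sum over the blocks. Integrating $g=-\nabla\log f$ gives the density in (\ref{eq:form}).

Finally, differentiating (\ref{eq:affine}) within a block gives $s\Cov(\nabla\phi(V),V)=I$. The covariance has non-negative trace because $\nabla\phi$ is monotone. Thus $s>0$.
\end{proof}

A measure of the form (\ref{eq:form}) is log-concave, so its family is steep. The member with mean $x\in M$ has density
\begin{equation}\label{eq:dens}
f_x(z)=f_x(x)\exp\{-sD(z\|x)-\ell(x)\cdot(z-x)\},\qquad z\in M,
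\end{equation}
where $\ell(x)=(s-1)\nabla\phi(x)+b$ and $f_x(x)=C_0e^{(1-s)\phi(x)-b\cdot x}$.

\begin{theorem}
For a natural exponential family on $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition (A) holds and $\E_\theta\hat\theta=\theta$ for all $\theta\in\Theta$.
\item[(ii)] $\nu(dx)=C_0e^{-\phi(x)}\one_M(x)\,dx$ for some $C_0>0$.
\item[(iii)] The family is $\{N(\mu,\Sigma):\mu\in\R^d\}$ for a fixed covariance matrix $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (iii), $\nabla\phi$ is affine and (i) follows. Lemma 1 shows that (i) implies (ii). Assume (ii). Then $f_x(z)=C_0e^{-D(z\|x)}$ on $M$, and (\ref{eq:L1}) gives
\begin{equation}\label{eq:det}
\det J(x)\asymp1\qquad\text{on }M .
\end{equation}
We first extract the geometric consequences of (\ref{eq:det}). We then introduce a Markov chain, use it to bound $J$, and use it again to show that $J$ is constant. In Steps 1--3, constants depend only on $d$ and $C_0$.

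\medskip\noindent{\it Step 1: geometry of the divergence.}
This step follows Caffarelli's theory of sections (Caffarelli, 1991; Guti\'errez, 2001). We give the details because $M$ is not known in advance.

Fix $x\in M$ and $h>0$. Let $u(v)=D(x+v\|x)$, a lower semicontinuous convex function from $\R^d$ to $[0,\infty]$, and let $S=S(x,h)=\{u\le h\}$. This convex set has the origin in its interior and is compact by (\ref{eq:L3}). Let $S^\circ$ be its polar and $\|\cdot\|_S$ its gauge.

Outside $S$, convexity gives $u(v)\ge h\|v\|_S$. So if $y$ is interior to $S^\circ$, the function $u(v)-hy\cdot v$ is positive outside $S$ and attains its minimum at some $v\in S$. Then $\phi$ has a subgradient at $x+v$. Since $\{\kappa<\infty\}$ is open, this implies $x+v\in M$, and $\nabla u(v)=hy$. By (\ref{eq:det}) and a change of variables,
\[
h^d|S^\circ|\le C|S|.
\]

By John's theorem there are a point $v_0$ and a centered ellipsoid $\mathcal E$ with $v_0+\mathcal E\subset S\subset v_0+d\mathcal E$. For $v\in v_0+\mathcal E/2$ and $w\in\mathcal E/2$ we have $\nabla u(v)\cdot w\le u(v+w)\le h$. Thus $\nabla u$ maps $v_0+\mathcal E/2$ injectively into $2h\mathcal E^\circ$. It follows that $|\mathcal E|\le Ch^d/|\mathcal E|$, and so $|S|^2\le Ch^d$.

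The product $|S||S^\circ|$ is invariant under linear maps. In coordinates where $\mathcal E$ is the unit ball, $|S|\asymp1$ and $S^\circ$ contains the ball of radius $1/(2d)$, so this product is at least $c$. In the original coordinates we therefore have
\[
c\le|S||S^\circ|\le C|S|^2/h^d\le C .
\]
In the normalized coordinates, $S^\circ$ is convex, contains a fixed ball and has bounded volume. It is thus contained in a ball of radius $C$, and $S$ contains the ball of radius $1/C$ about the origin. We conclude that, for a constant $\gamma\ge1$,
\begin{equation}\label{eq:sections}
|S(x,h)|\asymp h^{d/2},\qquad -S(x,h)\subset\gamma S(x,h).
\end{equation}
In particular, $x-(z-x)/\gamma\in\overline M$ for all $x,z\in M$. If $M$ had a boundary point, this would fail as $x$ moved from $z$ toward that point. Hence $M=\R^d$.

Next let
\[
\rho(x,y)=D(x\|y)+D(y\|x)=(\nabla\phi(y)-\nabla\phi(x))\cdot(y-x).
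\]
For $y\ne x$ put $\psi(t)=u(t(y-x))/u(y-x)$ and $L=\psi'(1)=\rho(x,y)/D(y\|x)>1$. Choose $t_0\in(0,1)$ with $\psi'(t_0)=\sqrt L$. Since $\psi(1)=1$, we have $1-t_0\le1/\sqrt L$. Let $\delta=2/\sqrt L$. If $\sqrt L>2\gamma+1$, then $t_0-\gamma\delta>0$, and the inclusion in (\ref{eq:sections}), applied at $x+t_0(y-x)$, gives
\[
\sqrt L-1\le\int_{t_0}^{t_0+\delta}(\psi'-\sqrt L)\,dt\le\int_{t_0-\gamma\delta}^{t_0}(\sqrt L-\psi')\,dt\le2\gamma .
\]
This is a contradiction, so $L\le L_0=(2\gamma+1)^2$. Thus $v\cdot\nabla u(v)\le L_0u(v)$, and integration gives $u(tv)\le t^{L_0}u(v)$ for $t\ge1$. If $v,w\in S$, then $v\pm w\in(1+\gamma)S$, and therefore $\pm\nabla u(v)\cdot w\le u(v\pm w)\le Ch$. We have proved the first two of the inequalities
\begin{align}
\rho(x,y)&\asymp D(y\|x),\label{eq:G1}\\
|(\nabla\phi(y)-\nabla\phi(x))\cdot(z-x)|&\le C\{\rho(x,y)+\rho(x,z)\},\label{eq:G2}\\
\rho(y,z)&\le C\{\rho(x,y)+\rho(x,z)\}.\label{eq:G3}
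\end{align}
The third follows from the second by expanding $\rho(y,z)$ about $x$.

If $|v|_x\le c$, then $\rho(x,x+v)\le C$ by (\ref{eq:L2}), and so $\rho(y,x+v)\le C(1+\rho(x,y))$. Applying (\ref{eq:L3}) to $f_y$ bounds both $|x-y|_y$ and $|x+v-y|_y$ by $C(1+\rho(x,y))$. Consequently
\begin{equation}\label{eq:growth}
J(y)\preceq C(1+\rho(x,y))^2J(x).
\end{equation}

\medskip\noindent{\it Step 2: a Markov chain.}
Given $X_t$, draw $X_{t+1}$ from the member of the family with mean $X_t$. This is the iterated parametric bootstrap. The starting point $X_0$ is non-random. Write $Y_t=\nabla\phi(X_t)$, $J_t=J(X_t)$, $\Delta X_t=X_{t+1}-X_t$ and $\Delta Y_t=Y_{t+1}-Y_t$, and let $\E_t$ denote expectation given $X_0,\dots,X_t$.

Since $u(v/2)\le u(v)/2$, we have $\int e^{-u/2}\le2^d\int e^{-u}$. Together with (\ref{eq:G1}) this gives
\begin{equation}\label{eq:jumps}
\E_t\,\rho(X_t,X_{t+1})^j\le C_j,\qquad j=1,2,\dots
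\end{equation}
By (\ref{eq:L3}) and (\ref{eq:G2})--(\ref{eq:growth}), the variables $X_t$, $Y_t$, $J_t$ and $J_t^{-1}$ have moments of all orders. We may therefore integrate by parts, using $\nabla f_x(z)=-(\nabla\phi(z)-\nabla\phi(x))f_x(z)$. Since $f_x$ has mean $x$ and covariance $J(x)^{-1}$, we obtain
\begin{equation}\label{eq:moments}
\begin{gathered}
\E_t\Delta X_t=\E_t\Delta Y_t=0,\qquad \E_t\Delta X_t\Delta X_t^T=J_t^{-1},\\
\E_t\Delta Y_t\Delta X_t^T=I,\qquad \E_t\Delta Y_t\Delta Y_t^T=\E_tJ_{t+1}.
\end{gathered}
\end{equation}
Thus $X_t$ and $Y_t$ are both martingales. So is $R_t-td$, where $R_t=\rho(X_0,X_t)$. Put $\xi_t=\Delta Y_t-J_t\Delta X_t$. From (\ref{eq:moments}) and (\ref{eq:BL}), respectively,
\begin{equation}\label{eq:sub}
\E_tJ_{t+1}-J_t=\E_t\xi_t\xi_t^T\succeq0,\qquad \E_tJ_{t+1}^{-1}\succeq J_t^{-1}.
\end{equation}

\medskip\noindent{\it Step 3: $J$ is bounded above and below.}
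We claim that
\begin{equation}\label{eq:pog}
|v|_y^2\le C\{1+\rho(y,y+v)\}\qquad\text{for all }y,v\in\R^d .
\end{equation}
This takes the place of Pogorelov's interior estimate. Fix $y$ and $v\ne0$, and put
\[
q(z)=v^TJ(z)v,\qquad h_0=1+\rho(y,y+v),\qquad \omega(z)=h_0+\rho(y,z).
\]
By (\ref{eq:growth}), $a=\sup_zq(z)/\omega(z)^2$ is finite. Choose $x$ with $q(x)\ge a\,\omega(x)^2/2$, set $h=\omega(x)\ge1$, and start the chain at $x$. Let $\sigma$ be the first time at which $R_t>h$ or $q(X_t)<q(x)/2$.

Let $\Lambda_T=\max_{t<\sigma\wedge T}\rho(X_t,X_{t+1})$. Bounding the maximum by a sum, (\ref{eq:jumps}) gives $\E\Lambda_T^j\le C_j\E(\sigma\wedge T)$. By (\ref{eq:G3}), both $R_t$ and $\omega(X_t)$ are at most $C(h+\Lambda_T)$ for $t\le\sigma\wedge T$. Hence
\[
d\,\E(\sigma\wedge T)=\E R_{\sigma\wedge T}\le Ch+C\{\E(\sigma\wedge T)\}^{1/2}.
\]
Letting $T\to\infty$, we find
\begin{equation}\label{eq:stop}
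\E\sigma\le Ch,\qquad \E\max_{t\le\sigma}\{R_t+\omega(X_t)\}^4\le Ch^4 .
\end{equation}
Also $q\le a\omega^2$, and (\ref{eq:G2}) with base point $y$ gives $|v\cdot(Y_t-Y_0)|\le C\{\omega(X_t)+h\}$. These bounds justify each use of optional stopping below.

By (\ref{eq:stop}), $\E q(X_\sigma)^2\le Ca^2h^4\le Cq(x)^2$. The process $q(X_t)$ is a submartingale by (\ref{eq:sub}), and $q(X_\sigma)<q(x)/2$ unless $R_\sigma>h$. The Cauchy-Schwarz inequality gives
\[
q(x)\le\E q(X_\sigma)\le\tfrac12q(x)+Cq(x)\Pr(R_\sigma>h)^{1/2}.
\]
Thus $\Pr(R_\sigma>h)\ge c$, and $\E\sigma=\E R_\sigma/d\ge ch$. Now (\ref{eq:moments}) and (\ref{eq:sub}) yield
\[
Ch^2\ge\E\{v\cdot(Y_\sigma-Y_0)\}^2\ge\E\sum_{t<\sigma}q(X_t)\ge\tfrac12q(x)\,\E\sigma\ge c\,q(x)h .
\]
So $q(x)\le Ch$, whence $a\le C/h\le C/h_0$ and $q(y)\le ah_0^2\le Ch_0$. This is (\ref{eq:pog}).

For $h\ge1$, (\ref{eq:pog}) places $S=S(y,h)$ inside the ellipsoid $\{|v|_y^2\le Ch\}$. By (\ref{eq:det}) and (\ref{eq:sections}), the symmetric convex set $S\cap(-S)\supset S/\gamma$ fills a fixed fraction of this ellipsoid. It must then contain $\{|v|_y^2\le ch\}$, since otherwise it would lie in a thin slab. Therefore $1+D(y+v\|y)\asymp1+|v|_y^2$, and
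\[
\limsup_{t\to\infty}\phi(tv)/t^2\asymp|v|_y^2 .
\]
The left side does not depend on $y$. Allowing constants to depend on $J(0)$ from now on, we have $cI\preceq J\preceq CI$ on $\R^d$.

\medskip\noindent{\it Step 4: $J$ is constant.}
Let $\|\cdot\|$ be the Frobenius norm. Choose points $x_j$ such that $J(x_j)$ converges to a matrix $Q$ with $\|Q\|=\sup_x\|J(x)\|$. This matrix is positive definite. For the chain started at $x_j$ we have $\E J_t\succeq J(x_j)$, so for all $t$
\begin{equation}\label{eq:close}
\E\|J_t-Q\|^2\le2\|Q\|^2-2\tr\{QJ(x_j)\}=:\epsilon_j^2,
\end{equation}
and $\epsilon_j\to0$. Put $g(x)=\nabla\phi(x)-Qx$. The martingale $g(X_t)$ has increments $\xi_t+(J_t-Q)\Delta X_t$, and $\sum_{t<T}\E|\xi_t|^2=\tr(\E J_T-J_0)\le C$. Hence
\begin{equation}\label{eq:gsmall}
\E|g(X_T)-g(x_j)|^2\le C+C\epsilon_j^2T .
\end{equation}

Let $Z\sim N(0,Q^{-1})$, and let $\chi$ be smooth with compact support. Then
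\begin{equation}\label{eq:clt}
\limsup_{T\to\infty}|\E\chi(X_T/\sqrt T)-\E\chi(Z)|\le C_\chi\epsilon_j .
\end{equation}
To see this, use Lindeberg's method and replace $\Delta X_{T-1},\dots,\Delta X_0$, in that order, by independent copies of $Z$. At each replacement the first order Taylor terms have mean zero. The second order terms differ by at most $C_\chi\E\|J_t^{-1}-Q^{-1}\|/T\le C_\chi\epsilon_j/T$. The remainders are $O(T^{-3/2})$, because the increments have bounded third moments by (\ref{eq:L3}).

We deduce that $g(x)=o(|x|)$ as $|x|\to\infty$. Otherwise there are $\delta>0$ and points $z_i\to\infty$ with $|g(z_i)|\ge2\delta|z_i|$, and we may assume that $z_i/|z_i|$ converges. Let $T_i=\lfloor|z_i|^2\rfloor$. Since $g$ is Lipschitz, there is a fixed ball about the limit on which $|g(\sqrt{T_i}\,z)|\ge\delta\sqrt{T_i}$ for all large $i$. Take a non-zero $\chi$ supported in this ball, with $0\le\chi\le1$. Chebyshev's inequality, (\ref{eq:gsmall}) and (\ref{eq:clt}) give
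\[
0<\E\chi(Z)\le C\epsilon_j^2/\delta^2+C_\chi\epsilon_j\qquad\text{for every }j,
\]
which is impossible.

Now start the chain at an arbitrary $x$. Since $\E|X_T|^2=O(T)$, we have $\E|g(X_T)|^2=o(T)$. By (\ref{eq:moments}), $\Cov(Y_T,X_T)=TI$. Substituting $Y_T=QX_T+g(X_T)$ gives
\[
\Cov(X_T)=TQ^{-1}+o(T),\qquad \Cov(Y_T)=TQ+o(T).
\]
On the other hand, (\ref{eq:moments}) and (\ref{eq:sub}) give $\Cov(X_T)\succeq TJ(x)^{-1}$ and $\Cov(Y_T)\succeq TJ(x)$. Hence $J(x)^{-1}\preceq Q^{-1}$ and $J(x)\preceq Q$, so $J(x)=Q$. Thus $\kappa$ is quadratic, which is (iii).
\end{proof}

\section{A unified family of gamma models}
For the gamma model with shape $k>1$, the identity $\E V^{-1}=k/\{(k-1)\mu\}$ shows that $(1-1/k)\hat\theta$ is unbiased. We now show that every convex domain without lines carries exactly one model of this kind for each $k>1$, and that these models complete the list of solutions of (\ref{eq:affine}).

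\begin{theorem}
(a) Let $\Omega\subset\R^d$ be a non-empty open convex set containing no line, and let $k>1$. There is exactly one generating measure $\nu$ with $M=\Omega$ such that
\begin{equation}\label{eq:gamma}
\nu(dx)=e^{-(1-1/k)\phi(x)}\,\one_\Omega(x)\,dx .
\end{equation}
Its family, denoted by $\mathcal G(\Omega,k)$, is steep and satisfies (A), and $(1-1/k)\hat\theta$ is unbiased.

(b) A natural exponential family satisfies (A) and (\ref{eq:affine}) for some $B$ and $b$ if and only if, after a linear change of coordinates, it is a finite product whose factors are Gaussian location families or families $\mathcal G(\Omega_j,k_j)$. If $B=sI$, then either $s=1$ and the family is Gaussian, or $0<s<1$ and it is $\mathcal G(M,1/(1-s))$.
\end{theorem}

\begin{proof}
By Lemma 1, the task is to find all measures of the form (\ref{eq:form}). Theorem 1 covers $s=1$, $b=0$. We treat the two remaining cases separately and then construct the solutions. Constants may depend on $d$ and $s$. Since $D\ge0$, (\ref{eq:L2}) and (\ref{eq:dens}) give in every case
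\begin{equation}\label{eq:ell}
|\ell(x)\cdot v|\le C|v|_x\qquad\text{for all }x\in M,\ v\in\R^d .
\end{equation}

\medskip\noindent{\it The case $s=1$, $b\ne0$.}
We show that this case does not occur. By (\ref{eq:ell}), the function $q(x)=b^T\Sigma(x)b$ has a finite supremum $q^*>0$. By (\ref{eq:BL}), $q(x)\le\int qf_x$. Choose $x_j$ with $q(x_j)\to q^*$. Choose matrices $A_j$ with $A_jA_j^T=\Sigma(x_j)$ and $A_j^Tb=q(x_j)^{1/2}e_1$, where $e_1$ is the first basis vector. For $X$ with density $f_{x_j}$, let $f_j$ and $\kappa_j$ be the density and the cumulant generating function of $A_j^{-1}(X-x_j)$.

By (\ref{eq:L1})--(\ref{eq:L3}), $f_j(z)\le Ce^{-c|z|}$, and the concave functions $\log f_j$ are uniformly bounded near the origin. Along a subsequence, the laws converge to that of a vector $Z=(Z_1,Z')$ with mean $0$ and covariance $I$. Near the origin, $f_j$ converges uniformly to a continuous positive density $f$, and $\kappa_j$ converges with all derivatives to the cumulant generating function $\kappa_\infty$ of $Z$.

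We have
\[
\int\{q^*-q(x_j+A_jz)\}f_j(z)\,dz\le q^*-q(x_j)\to0,
\]
so $q(x_j+A_jz)\to q^*$ in measure near $z=0$. At $z=\nabla\kappa_j(\eta)$, this function equals $q(x_j)\partial_1^2\kappa_j(\eta)$. The maps $\nabla\kappa_j$ fix the origin and are uniformly bi-Lipschitz near it. It follows that $\partial_1^2\kappa_\infty=1$ near the origin.

Thus, under the tilt by $(0,\eta')$ with $\eta'$ small, $Z_1$ is normal with variance $1$ and some mean $a(\eta')$. In other words,
\[
\kappa_\infty(\eta_1,\eta')=\tfrac12\eta_1^2+\eta_1a(\eta')+\kappa_\infty(0,\eta')\qquad\text{for all }\eta_1\in\R .
\]
Convexity in $\eta'$, as $\eta_1\to\pm\infty$, forces $a$ to be affine. The mean and covariance of $Z$ then give $a=0$. So $Z_1$ is standard normal and independent of $Z'$, and $f(te_1)=f(0)e^{-t^2/2}$ for small $t$. But (\ref{eq:dens}) gives $f_j(te_1)\le f_j(0)e^{-t\sqrt{q(x_j)}}$. In the limit, $t^2/2\ge t\sqrt{q^*}$ for all small $t>0$, which is false.

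\medskip\noindent{\it The case $s\ne1$.}
Multiplying $\nu$ by $e^{a_0+a\cdot x}$ preserves the family and subtracts $a_0+a\cdot x$ from $\phi$. Taking $a=b/(1-s)$ and $a_0=-(\log C_0)/(1-s)$, we may assume that $b=0$ and $C_0=1$. Then (\ref{eq:ell}) becomes $|\nabla\phi(x)\cdot v|\le C|v|_x$.

Let $A(x)=(M-x)\cap(x-M)$ and $m(x)=|A(x)|$, as in Macbeath (1952). We claim that
\begin{equation}\label{eq:dikin}
\{v:|v|_x\le c\}\subset A(x)\subset\{v:|v|_x\le C\}.
\end{equation}
The first inclusion follows from (\ref{eq:L2}). For the second, let $|v|_x=1$ and $\psi(t)=\phi(x+tv)$, and choose the sign of $v$ so that $\psi'(0)\ge0$. By (\ref{eq:L3}), $s\{\psi(t)-\psi(0)\}\ge ct-C$ for all $t\ge0$ with $x+tv\in M$. So there is a constant $t_0$ such that either $x+t_0v\notin M$ or $\psi'(t_0)\ge c$. In the latter event, $1/\psi'$ is positive beyond $t_0$ and has derivative $-\psi''/\psi'^2\le-c$. The ray therefore leaves $M$ by time $C$, which proves (\ref{eq:dikin}).

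It follows that $M$ contains no line. Moreover, (\ref{eq:dikin}), (\ref{eq:L1}) and the formula for $f_x(x)$ give
\begin{equation}\label{eq:mac}
m(x)\asymp\{\det\Sigma(x)\}^{1/2}\asymp e^{(s-1)\phi(x)} .
\end{equation}
In any convex domain without lines, $m(x)\to0$ as $x$ tends to a boundary point. Indeed, the sets $A(x)$ remain bounded, since otherwise the closure of the domain would contain a line, and they lie in slabs whose widths tend to zero. Since $\phi$ is bounded below on bounded sets, (\ref{eq:mac}) rules out $s>1$. Thus $s=1-1/k$ for some $k>1$, the measure has the form (\ref{eq:gamma}), and $\phi+k\log m$ is bounded.

\medskip\noindent{\it Existence and uniqueness.}
Fix $\Omega$ and $k$, let $s=1-1/k$, and define $A(x)$ and $m(x)$ using $\Omega$. The function $m^{1/d}$ is concave by the Brunn-Minkowski inequality, so $F=-k\log m$ is convex. The set $\mathcal X$ of convex functions $\psi$ on $\Omega$ with $\psi-F$ bounded is complete in the uniform distance. Define
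\[
(\mathcal T\psi)(x)=\sup_\theta\Big\{\theta\cdot x-\log\int_\Omega e^{\theta\cdot z-s\psi(z)}dz\Big\},\qquad x\in\Omega .
\]
By the preceding case, the solutions of (\ref{eq:gamma}) correspond to the fixed points of $\mathcal T$ in $\mathcal X$. The map $\mathcal T$ preserves order, and $\mathcal T(\psi+a)=\mathcal T\psi+sa$ for constants $a$. It is therefore a contraction of $\mathcal X$, provided that $\mathcal TF-F$ is bounded.

The density $e^{-sF}=m^{k-1}$ is log-concave and grows at most polynomially. Since $\Omega$ contains no line, it lies in an affine image of an orthant. So this density generates a steep family with $M=\Omega$. The member with mean $x$, and natural parameter $\theta$ say, has a density $f$ with $f(x)=e^{\mathcal TF(x)}m(x)^{k-1}$. By (\ref{eq:L1}) and (\ref{eq:L2}), $f(x)m(x)\ge c$. For $v\in A(x)/2$, concavity of $m^{1/d}$ gives $m(x+v)\ge2^{-d}m(x)$. As $A(x)$ is symmetric,
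\[
1\ge\int_{A(x)/2}f(x+v)\,dv\ge cf(x)\int_{A(x)/2}e^{\theta\cdot v}dv\ge cf(x)m(x).
\]
Hence $e^{\mathcal TF}m^k\asymp1$, as required, and $\mathcal T$ has a unique fixed point $\phi$.

Each density $f\propto e^{\theta\cdot z-s\phi(z)}\one_\Omega(z)$ in the resulting family is smooth on $\Omega$. It is continuous on $\R^d$ because $m$ vanishes at the boundary. Its total variation along a line is twice its maximum on that line, so $\nabla f$ is integrable by (\ref{eq:L3}), and $\int\nabla f=0$. Since $\nabla f=(\theta-s\nabla\phi)f$ on $\Omega$, condition (A) holds and $s\hat\theta$ is unbiased. This proves (a), and with it the necessity in (b). For sufficiency, take $B$ block diagonal.
\end{proof}

\subsection{Special cases}
Suppose that an invertible linear map $L$ takes $\Omega$ onto itself. A change of variables shows that $\phi(Lx)+k\log|\det L|$ is again a fixed point of $\mathcal T$. By uniqueness,
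\begin{equation}\label{eq:equiv}
\phi(Lx)=\phi(x)-k\log|\det L| .
\end{equation}
If $\Omega$ is a cone, we may take $L=tI$. Then (\ref{eq:scale}) holds with $\beta=0$, and $\Sigma(tx)=t^2\Sigma(x)$, so the noise is proportional to the signal.

If the maps $L$ act transitively on $\Omega$, then $\phi-F$ is constant and $\nu$ has density proportional to $m^{k-1}$. For $\Omega=(0,\infty)$ this is the gamma model with shape $k$. For the cone of positive definite $l\times l$ matrices it is the Wishart model with $k(l+1)$ degrees of freedom.

For a bounded domain, the excluded endpoint $k=1$ of (\ref{eq:gamma}) gives the entropic barrier of Bubeck \& Eldan (2015). The inclusions (\ref{eq:dikin}) are familiar from the theory of such barriers.

\section{Applications}
\subsection{Consistency of NMF}
Consider a steep family satisfying (A), and a closed convex cone $\mathcal K\subset\R^d$ whose interior meets $M$. A {\it factorization of rank $r$} is a $p\times n$ array $X_{ij}=\sum_{a=1}^rW_{ia}H_{aj}$ with $W_{ia}\in\mathcal K$ and $H_{aj}\ge0$. Ordinary NMF is the case $d=1$, $\mathcal K=[0,\infty)$.

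Let the $V_{ij}$ be independent observations from the family, with means $\mu_{ij}$ that form a factorization of rank $r$. Given a compact set $\Gamma\subset M$, let $\hat X$ minimize $\sum_{ij}D(X_{ij}\|V_{ij})$, to within $o(np)$, over factorizations of rank $r$ with entries in $\Gamma$. Let $\lambda>0$ satisfy $\lambda M\subset M$. We call the dual fit {\it consistent with factor $\lambda$} if
\[
\frac1{np}\sum_{ij}|\hat X_{ij}-\lambda\mu_{ij}|^2\to0\quad\text{in probability as }n,p\to\infty,
\]
for every fixed $r$ and $\Gamma$ and every sequence of such means with $\mu_{ij},\lambda\mu_{ij}\in\Gamma$.

\begin{theorem}
(a) The dual fit is consistent with factor $1$ if and only if the family is Gaussian.

(b) Suppose that $M$ is a cone and (\ref{eq:scale}) holds. The dual fit is consistent with factor $\lambda$ if and only if either the family is Gaussian and $\lambda=1$, or it is $\mathcal G(M,k)$ and $\lambda=1-1/k$.

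(c) Suppose that $d=1$ and $M\subset(0,\infty)$. If, for infinitely many $N$, the dual fit to averages of $N$ replicates is consistent with some factor $\lambda_N$, then the family is gamma.
\end{theorem}

\begin{proof}
Let $\tau(\mu)=\E\nabla\phi(V)$, where $V$ has mean $\mu$. We first show that consistency with factor $\lambda$ is equivalent to
\begin{equation}\label{eq:tau}
\tau(\mu)=\nabla\phi(\lambda\mu)\qquad\text{for all }\mu\in M .
\end{equation}
Put $\varepsilon_{ij}=\nabla\phi(V_{ij})-\tau(\mu_{ij})$. Apart from terms free of $X$, the criterion is
\begin{equation}\label{eq:crit}
\sum_{ij}\{\phi(X_{ij})-\tau(\mu_{ij})\cdot X_{ij}\}-\sum_{ij}\varepsilon_{ij}\cdot X_{ij}.
\end{equation}
On a compact subset of $\Theta$, $e^{\theta\cdot x}$ is bounded by a finite sum $\sum_le^{\theta_l\cdot x}$ with $\theta_l\in\Theta$. So the $\varepsilon_{ij}$ are uniformly integrable. Given $\delta>0$, split each into a uniformly bounded centered part and a remainder of mean norm at most $\delta$. Each coordinate of the bounded parts forms a matrix $Z$ with
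\[
\E\|Z\|_{\rm op}^4\le\E\tr\{(ZZ^T)^2\}=O(np(n+p)).
\]
The corresponding coordinate of $X$ has nuclear norm $O(\sqrt{rnp})$. Since $\delta$ is arbitrary, the supremum over $X$ of the absolute value of the second sum in (\ref{eq:crit}) has expectation $o(np)$.

Under (\ref{eq:tau}), the first sum is $\sum D(X_{ij}\|\lambda\mu_{ij})$ plus a constant. Since $D(x\|y)\ge c|x-y|^2$ on $\Gamma$, comparison of $\hat X$ with the array $\lambda\mu$ proves consistency.

Conversely, suppose that (\ref{eq:tau}) fails at a point $\mu\in M$ interior to $\mathcal K$. Then $\Phi(x)=\phi(x)-\tau(\mu)\cdot x$ is smaller at some $x\in\mathcal K\cap M$ than at $\lambda\mu$. Take all means equal to $\mu$, and let $\Gamma$ contain $\mu$, $\lambda\mu$ and $x$. Comparison with the constant array $x$ gives $(np)^{-1}\sum\Phi(\hat X_{ij})\le\Phi(x)+o_P(1)$, which contradicts consistency. So consistency implies the identity in (\ref{eq:tau}) on an open set, and on all of $M$ by analyticity.

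Part (a) now follows from Theorem 1.

For (b), differentiating (\ref{eq:scale}) gives $\nabla\phi(\lambda x)=\lambda^{\beta-1}\nabla\phi(x)+\text{constant}$. Thus (\ref{eq:tau}) implies (\ref{eq:affine}) with $B=\lambda^{1-\beta}I$, and Theorem 2 shows that the family is Gaussian or $\mathcal G(M,k)$. In the first case (\ref{eq:tau}) holds with $\lambda=1$. In the second, (\ref{eq:equiv}) gives $\tau(\mu)=s^{-1}\nabla\phi(\mu)=\nabla\phi(s\mu)$ with $s=1-1/k$. The factor is unique because $\nabla\phi$ is injective.

For (c), let $\bar V$ be the average of $V_1,\dots,V_N$. Since $\phi'$ is increasing, $|\phi'(\bar V)|\le\sum_l|\phi'(V_l)|$. So the averages satisfy (A), and by Chernoff's bound the event $|\bar V-\mu|>\delta$ makes an exponentially small contribution to $\E\phi'(\bar V)$. Taylor expansion in (\ref{eq:tau}) then gives $N(\lambda_N-1)\mu\to-\Sigma'(\mu)/2$. Hence $\Sigma(\mu)=a\mu^2+a_0$. Up to affine maps, the families with quadratic variance are the Gaussian, hyperbolic secant, Poisson, binomial, negative binomial and gamma (Morris, 1982). The first two have $M=\R$. The next three have an atom on the boundary of $M$, contrary to (A). A shifted gamma family is excluded because $\Sigma$ has no linear term.
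\end{proof}

This settles the question for the Gaussian and the non-negative models in Devarajan (2019). The fit is consistent for $\alpha=0$. For $\alpha=2$ and shape $k>1$ it converges to $(1-1/k)WH$, and the scalar can be absorbed into $H$. For $\alpha>2$ it is not consistent with any factor. Condition (A) itself fails for $1\le\alpha<2$, where zeros occur and $D(x\|0)=\infty$, and for the gamma model with $k\le1$.

For example, inverse Gaussian noise with variance $\sigma^2\mu^3$ has $\E V^{-2}=\mu^{-2}+3\sigma^2\mu^{-1}+3\sigma^4$. The dual criterion therefore targets
\[
\mu\,(1+3\sigma^2\mu+3\sigma^4\mu^2)^{-1/2}
\]
in place of $\mu$, so that large entries are shrunk more than small ones.

\subsection{Other characterizations of the Gaussian model}
Theorem 1 has three further consequences, each valid in every dimension.

\medskip\noindent{\it Maximum likelihood.} If the maximum likelihood estimator of $\theta$ is unbiased for even one sample size $N$, then the family is Gaussian. Indeed, the sum of the observations has a natural exponential family with cumulant function $N\kappa$, which must be quadratic.

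\medskip\noindent{\it Laplace and Legendre transforms.} Let $\psi$ be lower semicontinuous and convex, with $0<\int e^{-\psi}<\infty$. If $\log\int e^{\theta\cdot x-\psi(x)}dx=\psi^*(\theta)+\text{constant}$ for all $\theta$, then $\psi$ is a quadratic polynomial. This follows by taking Legendre transforms, which shows that $\nu=e^{-\psi}dx$ satisfies (ii).

\medskip\noindent{\it Bayesian denoising.} Let a signal with finite prior density $\pi$ be observed in standard Gaussian noise. If the posterior mean maximizes the posterior density for every observation $y$, then the prior is Gaussian. To see this, put $\psi(x)=|x|^2/2-\log\pi(x)$. The posteriors form the family generated by $e^{-\psi}dx$, with $\theta=y$ and $\Theta=\R^d$. By hypothesis, $x=\nabla\kappa(y)$ attains the supremum defining $\psi^*(y)$, and so is a subgradient of $\psi^*$ at $y$. Hence $\psi^*-\kappa$ is constant, and $\psi(x)=x\cdot y-\psi^*(y)=\phi(x)+\text{constant}$ on $M$. This is (ii).

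Gribonval (2011) showed that the posterior mean in this setting is always a posterior mode for some, possibly improper, prior. The result above says that this can be the true prior only in the Gaussian case.

\section{Conclusions}
Dual divergence gives an objective that is convex in each factor for every natural exponential family, but it estimates the mean only under Gaussian noise. Its bias can be removed by an affine correction only for products of Gaussian models and the gamma models $\mathcal G(\Omega,k)$. These results justify dual divergence NMF under gamma noise with shape $k>1$, extend that justification to data in any convex cone without lines, and show that it fails under inverse Gaussian noise.

Theorem 3 concerns global minimizers, which multiplicative updates are not guaranteed to find. We have also not classified the families that are consistent with a factor $\lambda\ne1$ at a single noise level when the scale property is not assumed.

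\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barndorff-Nielsen, O. (1978). {\it Information and Exponential Families in Statistical Theory}. Wiley.
\item Bl{\ae}sild, P. \& Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. {\it Scand. J. Statist.} 12.
\item Bobkov, S. G. \& Ledoux, M. (2000). From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. {\it Geom. Funct. Anal.} 10.
\item Brascamp, H. J. \& Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems. {\it J. Funct. Anal.} 22.
\item Bubeck, S. \& Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.
\item Caffarelli, L. A. (1991). Some regularity properties of solutions of Monge Amp\`ere equation. {\it Comm. Pure Appl. Math.} 44.
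\item Calabi, E. (1958). Improper affine hyperspheres of convex type and a generalization of a theorem by K. J\"orgens. {\it Michigan Math. J.} 5.
\item Daniels, H. E. (1980). Exact saddlepoint approximations. {\it Biometrika} 67.
\item Devarajan, K. (2019). Non-negative matrix factorization based on generalized dual divergence. arXiv:1905.07034.
\item Devarajan, K. \& Cheung, V. C. K. (2014). On nonnegative matrix factorization algorithms for signal-dependent noise with application to electromyography data. {\it Neural Comput.} 26.
\item Donaldson, S. K. (2009). Some numerical results in complex differential geometry. {\it Pure Appl. Math. Q.} 5.
\item Duerinckx, M., Ley, C. \& Swan, Y. (2014). Maximum likelihood characterization of distributions. {\it Bernoulli} 20.
\item Firth, D. (1993). Bias reduction of maximum likelihood estimates. {\it Biometrika} 80.
\item Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? {\it IEEE Trans. Signal Process.} 59.
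\item Guti\'errez, C. E. (2001). {\it The Monge-Amp\`ere Equation}. Birkh\"auser.
\item J\"orgens, K. (1954). \"Uber die L\"osungen der Differentialgleichung $rt-s^2=1$. {\it Math. Ann.} 127.
\item Kim, A. K. H. \& Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. {\it Ann. Statist.} 44.
\item Kokonendji, C. C. \& Masmoudi, A. (2006). A characterization of Poisson-Gaussian families by generalized variance. {\it Bernoulli} 12.
\item Kontsevich, M. \& Odesskii, A. (2023). When the Fourier transform is one loop exact? arXiv:2306.02178.
\item Lafond, J. (2015). Low rank matrix completion with exponential family noise. arXiv:1502.06919.
\item Lee, D. D. \& Seung, H. S. (2001). Algorithms for non-negative matrix factorization. {\it Adv. Neural Inf. Process. Syst.} 13.
\item Lov\'asz, L. \& Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms} 30.
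\item Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. {\it Ann. of Math.} 56.
\item Miles, J. \& Williamson, J. (1986). A characterization of the exponential function. {\it J. London Math. Soc.} 33.
\item Morris, C. N. (1982). Natural exponential families with quadratic variance functions. {\it Ann. Statist.} 10.
\item Nielsen, F. \& Nock, R. (2009). Sided and symmetrized Bregman centroids. {\it IEEE Trans. Inform. Theory} 55.
\item Pogorelov, A. V. (1972). On the improper convex affine hyperspheres. {\it Geom. Dedicata} 1.
\end{list}}

\end{document}
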